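# The Cost of the Two-Action Shortcut in a Parameter-Free Learning Automaton at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter-free learning automaton (PFLA) of Ge, Li, Li and Ren stops when the estimated posterior probability that some action is optimal exceeds a threshold. With two actions, it explores by greedily maximizing the expected positive increment of the largest posterior probability. With $r$ actions, it uses a shortcut and plays the less observed of the two leading actions.

This paper determines the cost of that shortcut against the fastest exploration strategy with the same stopping test. The environment is a fixed Bernoulli environment with a unique best action, the threshold tends to one, the Monte Carlo sample size tends to infinity, and all limits are in probability. The worst-case slowdown of PFLA is found exactly for every $r$ and is asymptotic to $\log_2 r$. Retuning does not make it bounded: among rules that compare the ratio of the two counts with a regular function of the two estimates, the least worst-case slowdown is $(1+o(1))\ln r/\ln\ln r$. In contrast, the greedy rule itself is computable in polynomial time, and the supremum of its slowdown over all $r$ and all environments is exactly 2.

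## I. Introduction

A learning automaton tries to find the best of several actions from random binary feedback, using few interactions. Most schemes must first be tuned to the environment. Ge et al. [1] avoid tuning by keeping a beta posterior for each action and stopping once one action is best with high posterior probability. They prove a convergence result, report simulations, and leave the optimization of exploration to future work.

Their exploration strategy is derived in two stages. First, they propose to play the action with the largest expected positive effect on the leading posterior probability. For two actions, this is the less observed action. Second, regarding the general calculation as intractable, they apply the two-action answer to the two leading actions.

This paper shows that the first stage loses at most a factor of two, whereas the second loses an unbounded factor. *Slowdown* means the high-confidence ratio of a strategy's stopping time to the best achievable with the same stopping test. Let $L\ge1$ solve

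$$e^L(L-1)=r-2,\qquad\text{so that } L\sim\ln r. \tag{1}$$

The contributions, all for Bernoulli environments with a unique best action, are as follows.

1. The first-order stopping time is found for a class of *count-ratio rules* that contains PFLA. The analysis covers Monte Carlo noise and tied suboptimal actions (Theorem 1).
2. The worst-case slowdown of PFLA is exactly $re^{-L}/\ln2$. Every count-ratio rule has worst-case slowdown at least $(L-1)/(1+\ln L)$, and some rule comes within an additive 2 of this bound (Theorem 2).
3. The greedy rule has slowdown at most 2, without forced exploration (Theorem 3). No smaller constant holds for all $r$ (Theorem 4).

Section II reviews earlier work. Section III defines the schemes, Section IV analyzes them, and Section V evaluates the bounds. Section VI concludes.

## II. Related Works

A stationary P-model environment rewards action $i\in\{1,\dots,r\}$ independently with probability $c_i\in(0,1)$. The best action is assumed unique. The analysis labels it 1, and $j$ ranges over the other actions unless stated otherwise.

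**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $e_i\sim\mathrm{Beta}(\alpha_i,\beta_i)$ | independent posteriors, initially $\mathrm{Beta}(2,1)$ |
| $f_i,\ \Phi_i$ | density and distribution function of $e_i$ |
| $n_i=\alpha_i+\beta_i$ | the count of action $i$: its number of plays plus 3 |
| $m_i=\alpha_i/n_i$ | posterior mean |
| $\pi_i$ | posterior probability that $e_i$ is largest |
| $\Pr,\ \mathbb P$ | posterior probability, and probability under $c$ |
| $d(p,q)$ | Bernoulli Kullback–Leibler divergence |

### A. How fast can any strategy be?

For $y,y'\ge0$, put

$$C_j(y,y')=\min_{0<x<1}\{y\,d(c_1,x)+y'\,d(c_j,x)\},$$

$$T^*=\min\Big\{a+\sum_j b_j:\ C_j(a,b_j)\ge1\text{ for all }j\Big\}. \tag{2}$$

This is the characteristic time of Garivier and Kaufmann [2, Lemma 3]. Under their tracking strategies, which do not know $c$, the proportions of plays converge almost surely to the normalized minimizer of (2) [2, Proposition 9]. Russo [3] identified $1/T^*$ as the best exponent of posterior convergence. Lemma 2 below adapts his posterior estimates. Neither this benchmark nor its attainability is new here.

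### B. Which of two candidates should be played?

Russo's top-two methods choose between a leader and a challenger by a coin toss, and a fair coin loses at most a factor of 2 [3]. Fixed-confidence analyses appear in [4]–[6]. An adaptive coin is optimal for Gaussian rewards with distinct means [7]. A deterministic comparison involving all the actions is optimal for exponential families [8].

Deterministic comparisons involving only the pair are less well understood. Ménard [9] interprets one such rule as a Frank–Wolfe method and notes that convergence to the optimum is not evident. For $r=2$, the constant $2/(e\ln2)$ in Theorem 2 is the known loss from using a uniform input on a binary-input channel. It is due to Majani and Rumsey [10], as is the bound on the optimal two-action proportions used in the Appendix.

One-step rules for Gaussian observations are studied in [11] and [12]. The rule in [12] also compares a sum of contributions with a largest one. I am not aware of an earlier lower bound for all count-ratio rules, or of a guarantee for the multi-action greedy rule of [1]. Russo's factor of 2 does not apply to that rule, since it does not prescribe the leader's share of the plays.

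## III. The Learning Automata

### A. Self-Judgment

After each interaction, $\hat\pi_i$ is the fraction of $N$ fresh joint posterior draws in which action $i$ is largest. The value $N=\infty$ is allowed and means $\hat\pi_i=\pi_i$. Action $i$ *passes* if $\hat\pi_i>\eta$, where $\eta<1$. The automaton stops at the first time $\tau$ at which an action passes, and returns that action. Put

$$\Lambda=\min\Big\{\ln N,\ \ln\frac1{1-\eta}\Big\}.$$

Limits in $\Lambda$ are taken with $r$ and $c$ fixed. For the analysis, exploration is continued after $\tau$.

### B. Count-Ratio Exploration

Call $\rho:(0,1)^2\to(0,\infty)$ *regular* if $\ln\rho$ is bounded on compact sets and $\rho(p,q)$ is continuous on $\{p>q\}$. The function may depend on $r$.

Let $I$ and $J$ have the largest and second largest $\hat\pi_i$. The *count-ratio rule* defined by a regular $\rho$ plays $I$ if

$$n_I<\rho(m_I,m_J)\,n_J,$$

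and plays $J$ if the reverse strict inequality holds. All ties are broken arbitrarily. PFLA is the case $\rho\equiv1$. The class also contains the Neyman ratio and the exactly optimal two-action ratio.

### C. Greedy Exploration

Let the leader be an action with the largest $\pi_i$. The *index* of action $k$ is the expected positive part of the change in the leader's posterior probability when $k$ is played, with reward probability taken to be $m_k$. The *greedy rule* plays an action of largest index.

Let $\kappa$ be the posterior covariance of $e_k$ with the indicator that the leader is best. A reward changes the leader's probability by $\kappa/m_k$, and a penalty changes it by $-\kappa/(1-m_k)$. The index is therefore $|\kappa|$. Differentiation verifies that

$$\int_x^1(y-m_k)f_k(y)\,dy=\frac{x(1-x)f_k(x)}{n_k}.$$

Hence, with $Y=\max_{i\ne k}e_i$, the index is the posterior expectation of

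$$\frac{Y(1-Y)f_k(Y)}{n_k}\,\mathbf 1_E. \tag{3}$$

Here $E$ is the whole space if $k$ leads, and otherwise is the event that the leader attains $Y$. When action 1 leads, define

$$h_j=\int_0^1x(1-x)f_1(x)f_j(x)\prod_{k\ne1,j}\Phi_k(x)\,dx,\qquad g_j=\frac{h_j}{n_j}. \tag{4}$$

Then action $j$ has index $g_j$, and action 1 has index $\sum_jn_jg_j/n_1$. For $r=2$ this is the formula that [1] obtains from Cook's recurrences [13].

After $t$ interactions, each $\pi_i$ and $h_j$ is the integral of a polynomial of degree at most $t+3r$, with integer coefficients of polynomial bit length. The greedy choice can thus be computed exactly in time polynomial in $t$ and $r$.

## IV. Performance Analysis

### A. From Counts to Stopping Times

For any $p\ne q$ in $(0,1)$, define $C$ like $C_j$, with $(p,q)$ in place of $(c_1,c_j)$. The minimizing $x$ is the weighted mean $(yp+y'q)/(y+y')$, and the partial derivatives of $C$ are $d(p,x)$ and $d(q,x)$. The function $C$ is concave, homogeneous, nondecreasing and Lipschitz. Write

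$$F(s)=C(s,1),\qquad \psi(z)=F(e^z-1).$$

Note that $F(s)\uparrow d(q,p)$ as $s\to\infty$. A subscript $j$ refers to the pair $(c_1,c_j)$.

**Lemma 1.** *The function $\psi$ is strictly increasing and strictly concave on $[0,\infty)$, with $\psi(0)=0$.*

*Proof.* We have

$$\psi'(z)=e^z\,d\big(p,\ p+e^{-z}(q-p)\big). \tag{5}$$

The map $v\mapsto d(p,p+v(q-p))$ is strictly convex and vanishes at 0, so its quotient by $v$ is strictly increasing. ∎

Draw the infinite feedback sequence of each action in advance, and call the result the *table*. Given the table, the posteriors are functions of the counts. Almost surely $m_i\to c_i$ as $n_i\to\infty$, and only such tables are considered. For each of them,

$$\inf_{n_i}\Phi_i(x)>0\ \text{ if }x>c_i,\qquad \inf_{n_i}(1-\Phi_i(x))>0\ \text{ if }x<c_i. \tag{6}$$

In particular, $\pi_1$ is bounded away from zero.

Abbreviate $C_j=C_j(n_1,n_j)$ and $\ell=\min_jC_j$. Along any run, $\ell(t)$ is nondecreasing, and (2) gives $\ell(t)\le(t+3r)/T^*$. From now on $h_j$ is defined by (4) whether or not action 1 leads.

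**Lemma 2.** *Fix a table. As $H\to\infty$, uniformly over counts with sum at most $H$,*

$$\max\{\Pr(e_j>e_1),\,h_j\}\le e^{-C_j+o(H)},$$

$$1-\pi_1=e^{-\ell+o(H)},\qquad \max_jh_j=e^{-\ell+o(H)}.$$

*Proof.* It suffices to treat sequences along which $n_i/H\to y_i$ for all $i$. Put $\nu_i=n_i-2$ and $\hat c_i=(\alpha_i-1)/\nu_i$. The standard bounds on binomial probabilities give

$$e^{-\nu_id(\hat c_i,x)}\le f_i(x)\le(\nu_i+1)e^{-\nu_id(\hat c_i,x)}.$$

Also, $\hat c_i\to c_i$ whenever $y_i>0$.

If $y_1y_j=0$, then $C_j=o(H)$, and the first claim follows from $h_j\le H$. Otherwise $\hat c_1>\hat c_j$ eventually. The minimum of $\nu_1d(\hat c_1,x_1)+\nu_jd(\hat c_j,x_j)$ over $x_1\le x_j$ is then attained on the diagonal and equals $C_j+o(H)$. This proves the first claim and both remaining upper bounds.

For the lower bounds, choose $j$ and $x^*\ge\max_{k\ne1}c_k$ such that

$$y_1d(c_1,x^*)+y_jd(c_j,x^*)=\min_{k\ne1}C_k(y_1,y_k).$$

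If $y_1=0$, take a second-best action $j$ and $x^*=c_j$. If $y_1>0$, take a minimizing $j$ and its weighted mean. In that case $x^*<c_k$ is impossible for $k\neq1$, since it would give

$$C_k(y_1,y_k)\le y_1d(c_1,c_k)<y_1d(c_1,x^*).$$

For small $\gamma>0$, on $[x^*+\gamma,x^*+2\gamma]$ we have $f_i(x)\ge e^{-Hy_id(c_i,x)-o(H)}$ uniformly. By (6), each $\Phi_k$ with $k\ne1$ is bounded below there. Restrict (4) to this interval. For $1-\pi_1$, restrict $e_1$ to its left half and $e_j$ to its right half. Letting $\gamma\downarrow0$ finishes the proof. ∎

**Lemma 3.** *Fix a table, $K>0$ and $\varepsilon\in(0,1)$. Under any exploration strategy, with conditional probability tending to one, the following hold at all times $t\le K\Lambda$:*

- *No suboptimal action passes.*
- *Action 1 does not pass if $\ell(t)\le(1-\varepsilon)\Lambda$.*
- *Action 1 passes if $\ell(t)\ge(1+\varepsilon)\Lambda$.*

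*Proof.* Let $\omega=1-\pi_i$. Given the past, the number $Z$ of draws lost by action $i$ is $\mathrm{Bin}(N,\omega)$. The action passes exactly when $Z<(1-\eta)N$.

If $\omega\ge e^{-(1-\varepsilon/2)\Lambda}$, then $\omega\ge2(1-\eta)$ for large $\Lambda$. By Chebyshev's inequality, the probability of passing is at most $4/(N\omega)\le4e^{-\varepsilon\Lambda/2}$.

If $\omega\le e^{-(1+\varepsilon/2)\Lambda}$, Markov's inequality bounds the probability of not passing by

$$\frac{N\omega}{\max\{1,(1-\eta)N\}}=\omega e^\Lambda\le e^{-\varepsilon\Lambda/2}.$$

For $N=\infty$, both conclusions are deterministic. Now apply Lemma 2, the lower bound on $\pi_1$, and a union bound over $O(\Lambda)$ tests. ∎

**Remark 1.** By dominated convergence, such conditional statements also hold under $\mathbb P$. Hence every strategy, even one that knows $c$, satisfies $\mathbb P\{\tau\ge(1-\varepsilon)T^*\Lambda\}\to1$. The tracking strategies of [2] have $\tau/\Lambda\to T^*$ in probability. Slowdown is therefore measured against $T^*\Lambda$.

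### B. The Convergence Rate of Count-Ratio Rules

Let $b_j(u)=\inf\{b:C_j(u,b)\ge1\}$, with $\inf\emptyset=\infty$. This function is convex and nonincreasing. The finite part of its graph consists of the points $(s/F_j(s),\,1/F_j(s))$ with $s>0$, and the first coordinate increases with $s$. For a regular $\rho$, define

$$\rho_j=\rho(c_1,c_j),\qquad u_j=\frac{\rho_j}{F_j(\rho_j)},\qquad u=\max_ju_j,\qquad T_\rho=u+\sum_jb_j(u).$$

The next lemma prevents tied actions from occupying the automaton forever.

**Lemma 4.** *Almost every table has the following property. For all positive integers $D$ and $K$, there are infinitely many $\nu$ such that $|m_i-m_k|\ge K/\sqrt\nu$ whenever $i\ne k$ and $n_i,n_k\in[\nu/D,\nu]$.*

*Proof.* Regard $m_i$ as a function of its count. By Donsker's theorem, the processes $\sqrt\nu\,(m_i(\lfloor\nu s\rfloor)-c_i)$ on $[1/D,1]$ converge to $\sqrt{c_i(1-c_i)}\,W_i(s)/s$, with independent Brownian motions $W_i$.

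Consider the event that, for every $i$, the $i$th process stays within distance 1 of $i(K+2)$. Its probability is bounded away from zero for large $\nu$, so it occurs infinitely often with positive probability. By the Hewitt–Savage law, that probability is one. The event gives the required separation when $c_i=c_k$. When $c_i\ne c_k$, separation holds for all large $\nu$. ∎

**Theorem 1.** *For every count-ratio rule and every environment with a unique best action, $\tau/\Lambda\to T_\rho$ in probability. The probability of returning the best action tends to one.*

*Proof.* Fix a table satisfying Lemma 4, and put $H=2T_\rho\Lambda$.

*Step 1: action 1 leads after a bounded time.* Choose $n_0$ so that $\pi_1>3/4$ whenever all counts are at least $n_0$. By (6) with $x\in(c_1,1)$, there is $\kappa\in(0,1)$ such that $n_k<n_0$ implies $\pi_k\ge\kappa$. By Chebyshev's inequality, with probability $1-O(\Lambda/N)$ we have $|\hat\pi_i-\pi_i|<\kappa/4$ for all $i$ and all $t\le H$. Work on this event.

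The posterior means stay in a compact subset of $(0,1)$. Thus all values of $\rho$ that can occur lie in $[2/D,D/2]$ for some integer $D$. Choose $K$ with $D/K^2<\kappa$, and then $\nu\ge\max\{4,Dn_0\}$ from Lemma 4.

Consider the first step $t_0\le r\nu$ that raises a count to $\nu$. Both candidates then have counts in $[\nu/D,\nu]$, so their posterior variances sum to at most $D/(2\nu)$. By Chebyshev's inequality, one of them has $\pi_i\le D/(2K^2)<\kappa/2$. Every action outside the pair therefore has $\pi_k<\kappa$. So all counts are at least $n_0$, and $I=1$ for $t_0\le t\le H$.

*Step 2: the challenger has nearly minimal cost.* Suppose $\pi_j<\pi_k/\Lambda^2$. Condition on the total number of draws won by $j$ or $k$. Markov's inequality shows that the event $\{\hat\pi_j\ge\hat\pi_k,\ \hat\pi_j>0\}$ has probability at most $2/\Lambda^2$. Exclude all such events up to time $H$, at a total cost of $O(1/\Lambda)$.

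Before stopping we have $\hat\pi_J>0$, and hence $\pi_J\ge(1-\pi_1)/(r\Lambda^2)$. Since $\pi_J\le\Pr(e_J>e_1)$, Lemma 2 gives

$$C_J\le\ell+o(\Lambda),\qquad t_0\le t<\min\{\tau,H\}. \tag{7}$$

*Step 3: the counts.* All errors below are uniform over $t\le\min\{\tau,H\}$. Plays before $t_0$ contribute $O(1)$.

A play of 1 against $j$ requires $n_1\le\rho_jn_j+o(\Lambda)$, and a play of $j$ requires $\rho_jn_j\le n_1+o(\Lambda)$. Indeed, either the played count is at most $\sqrt\Lambda$, or both counts are large and continuity of $\rho$ applies.

At a play of 1 against $j$, (7) gives $n_1/u_j=C_j(n_1,n_1/\rho_j)\le\ell+o(\Lambda)$. Looking at the last play of 1, we obtain $n_1\le u\ell+o(\Lambda)$ at all times. Looking at the last play of each $j$, we obtain $\rho_jn_j\le n_1+o(\Lambda)$ at all times, and hence $\ell\le n_1/u_j+o(\Lambda)$. Therefore

$$n_1=u\ell+o(\Lambda).$$

It follows that $C_j(u\ell,n_j)\ge\ell-o(\Lambda)$ always, with equality up to $o(\Lambda)$ at plays of $j$. Also $C_j(u\ell,b_j(u)\ell)=\ell$. Both $n_j$ and $b_j(u)\ell$ are at most $u\ell/\rho_j+o(\Lambda)$. On $[0,u\ell/\rho_j]$, the derivative of $C_j(u\ell,\cdot)$ is bounded below by a positive constant. Using the last play of $j$ for the upper bound, we get $n_j=b_j(u)\ell+o(\Lambda)$.

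Summing the counts gives $t=T_\rho\ell(t)+o(\Lambda)$. Lemma 3 completes the proof. ∎

### C. A Lower Bound for Every Count-Ratio Rule

Let $R_r(\rho)=\sup_cT_\rho/T^*$ be the worst-case slowdown with $r$ actions. For a pair $p>q$, put

$$V_k(z)=\frac{e^z+k-1}{\psi(z)},\qquad z>0.$$

This is the cost $u+k\,b(u)$ of $k$ identical challengers at count ratio $e^z-1$.

**Lemma 5.** *Suppose that, for all $p>q$ and for $k\in\{1,r-1\}$,*

$$V_k\big(\ln(1+\rho(p,q))\big)\le M\inf_zV_k(z).$$

*Then $R_r(\rho)\le M$.*

*Proof.* Let $a$ attain (2), and let $u=u_i$. Necessarily $M\ge1$. If $a\le u$, monotonicity and the case $k=1$ give

$$T_\rho\le M(a+b_i(a))+\sum_{j\ne i}b_j(a)\le MT^*.$$

If $a>u$, then $u\in[u_j,a]$ for every $j$. With $k=r-1$, convexity gives

$$u+kb_j(u)\le\max\{u_j+kb_j(u_j),\ a+kb_j(a)\}\le M(a+kb_j(a)).$$

Average this over $j$. ∎

**Theorem 2.** *Let $r\ge2$, and let $L$ be given by (1). For PFLA,*

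$$R_r(1)=\frac{re^{-L}}{\ln2}\sim\log_2r.$$

*Over all regular $\rho$,*

$$\frac{L-1}{1+\ln L}\ \le\ \inf_\rho R_r(\rho)\ \le\ 1+\frac{L}{1+\ln L}.$$

*Proof.* *Upper bound for PFLA.* Put

$$M_r=\max_{z>0}\frac{rz}{(e^z+r-2)\ln2}=\frac{re^{-L}}{\ln2}.$$

Evaluating at $z=1$ shows that $M_r\ge M_2$. For $z\ge\ln2$, Lemma 1 gives $\psi(z)/\psi(\ln2)\le z/\ln2$. Hence $V_k(\ln2)/V_k(z)\le M_{k+1}$.

For $s=e^z-1<1$, apply the same bound on $\psi$ with $p$ and $q$ exchanged. It gives $F(s)\le s\log_2(1+1/s)F(1)$. Since $(k+1)/(s+k)\le2/(s+1)$,

$$\frac{V_k(\ln2)}{V_k(z)}\le\frac{2\log_2(1+1/s)}{1+1/s}\le M_2.$$

Lemma 5 now gives $R_r(1)\le M_r$.

*The examples.* Take $p=1-\zeta^2$ and $q=1-\zeta$, with $\zeta\downarrow0$. By (5), $\psi'(z)\sim\zeta$ for each fixed $z\ge0$. By concavity, $\psi(z)\sim\zeta z$ for fixed $z>0$, and $\psi(z)\le(1+o(1))\zeta z$ uniformly in $z$.

In the environment $(p,q,\dots,q)$, we have $T^*\le V_{r-1}(L)\sim e^L/\zeta$. PFLA has cost $V_{r-1}(\ln2)\sim r/(\zeta\ln2)$. Thus $R_r(1)=M_r$.

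For a general rule, let $z=\ln(1+\rho(p,q))$. If $z\le1+\ln L$, the same environment gives

$$T_\rho\ge(1-o(1))\frac{r-2}{\zeta(1+\ln L)}\ge(1-o(1))\frac{L-1}{1+\ln L}\,T^*.$$

If $z>1+\ln L$, use $(p,q,\tfrac12,\dots,\tfrac12)$ instead. Here $T^*\le V_1(1)+O(1)\sim e/\zeta$. Since $u\ge u_2$, there is $z'\ge z$ with $u+b_2(u)=V_1(z')$. As $e^z/z$ increases on $[1,\infty)$,

$$T_\rho\ge V_1(z')\ge(1-o(1))\frac{eL}{\zeta(1+\ln L)}.$$

In either case the lower bound follows. The Appendix constructs a rule satisfying the last upper bound. ∎

### D. The Greedy Rule Loses Exactly a Factor of Two

The greedy run does not depend on $\eta$ or $N$. In this subsection, statements about $t\to\infty$ hold almost surely. Call a step a *challenger time* if it plays an action other than 1.

**Lemma 6.** *Under the greedy rule, action 1 eventually always leads, and $\ell(t)$ and all the counts are of order $t$. At every sufficiently late play of $j$,*

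$$g_j=\max_{k\ne1}g_k,\qquad \sum_{k\ne1}n_kg_k\le n_1g_j,\qquad n_j\le n_1,\qquad C_j\le\ell+o(t). \tag{8}$$

*At every sufficiently late play of action 1,*

$$n_1\max_jg_j\le\sum_jn_jg_j. \tag{9}$$

*Proof.* An index is at most the posterior standard deviation of its action, so the index of the played action tends to zero.

Suppose action $k$ is played only finitely often. For some $\gamma>0$, at all times, all $e_i$ lie in $[\gamma,1-\gamma]$ with posterior probability at least $1-1/(2r)$. The event $E$ in (3) has probability at least $1/r$. Thus the index of $k$ stays bounded away from zero, a contradiction. So all counts diverge and $\pi_1\to1$.

The index formulas and Lemma 2 now give (8) and (9). At a late play of $j$, we have $n_jF_j(1)\le C_j\le\ell+o(t)$. By (9), $n_1\le\sum_jn_j+O(1)$. Summing gives $t=O(\ell)$. Finally, $\ell\le n_jd(c_j,c_1)$ and $\ell\le n_1d(c_1,c_j)$. ∎

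The difficulty is to show that the leader is played often enough. The $g_j$ fluctuate by constant factors at each step, and Lemma 2 cannot resolve such factors. The next lemma controls their cumulative effect. For $\theta\in(0,1)$, put

$$B_\theta=\frac{1-\theta}{\ln(1/\theta)}<1.$$

**Lemma 7.** *At each challenger time, let $j$ be the action played and let $\mu$ be determined before its feedback. Suppose that, at all sufficiently late challenger times,*

$$m_j\le\mu\le\frac{\alpha_1+\alpha_j}{n_1+n_j},\qquad 1-\mu\ge\theta(1-m_j).$$

*Then there is an almost surely finite challenger time $t_0$ such that, uniformly over challenger times $s\in[t_0,t]$,*

$$\sum_{\text{challenger times in }[s,t)}B_\theta\,\frac{n_j}{n_1}\,d(m_j,\mu)\ \le\ \ell(t)-\ell(s)+o(t). \tag{10}$$

*Each summand is evaluated at its own time.*

*Proof.* Let $t_0$ be a challenger time from which Lemma 6 and the hypotheses apply. Let $\lambda_t$ be the minimum of $\max_jg_j$ over challenger times in $[t_0,t]$. Define

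$$\chi(v)=\begin{cases}v,&v\le1,\\1+B_\theta\ln v,&v\ge1,\end{cases}\qquad v_j=\frac{g_j}{\lambda_t},\qquad U_t=\sum_j\frac{n_j}{n_1}\chi(v_j).$$

The function $\chi$ is increasing, concave and 1-Lipschitz. Its right derivative satisfies $v\chi'(v)\le1$. Moreover,

$$\chi(v)\le1+B_\theta\ln v\qquad(v\ge\theta), \tag{11}$$

because the difference is concave on $[\theta,1]$ and vanishes at both ends.

By Lemma 2 and monotonicity of $\ell$, we have $-\ln\lambda_t\le\ell(t)+o(t)$. Hence $\ln v_j\le o(t)$ and $0\le U_t=o(t)$. We bound the change of $U$ in three stages.

*The feedback.* Suppose action $i$ is played, with feedback $X\in\{0,1\}$. Each $h_j$ is a positive linear functional of $f_i$. It is therefore multiplied by

$$\xi=\frac{\bar x}{m_i}\ \text{ if }X=1,\qquad \xi=\frac{1-\bar x}{1-m_i}\ \text{ if }X=0,$$

where $\bar x\in(0,1)$ depends on $j$ and is known before the feedback.

If $j\ne i$, concavity gives

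$$\chi(v_j\xi)-\chi(v_j)\le v_j\chi'(v_j)(\xi-1).$$

The right side has mean zero when $X\sim\mathrm{Bernoulli}(m_i)$.

If $j=i$, then $v_j\ge1$. The integrand in (4) is a $\mathrm{Beta}(\alpha_1+\alpha_j,\beta_1+\beta_j)$ density times a nondecreasing function. Its normalized mean is $\bar x$, so $\bar x\ge(\alpha_1+\alpha_j)/(n_1+n_j)\ge\mu$. Define $\xi_0$ like $\xi$, with $\mu$ in place of $\bar x$. Then $\xi_0\ge\theta$. Concavity and (11) give

$$\chi(v_j\xi)-\chi(v_j)\le B_\theta\ln\xi_0+v_j\chi'(v_j\xi_0)(\xi-\xi_0).$$

Under $\mathrm{Bernoulli}(m_j)$, the first term has mean $-B_\theta d(m_j,\mu)$. The second has mean

$$(\bar x-\mu)\,v_j\Big[\chi'\Big(v_j\frac{\mu}{m_j}\Big)-\chi'\Big(v_j\frac{1-\mu}{1-m_j}\Big)\Big]\le0.$$

For both values of $X$, all these majorants are bounded in absolute value along the run, since the posterior means stay away from 0 and 1.

*The counts.* Increasing the denominator of $g_j=h_j/n_j$ can only decrease $\chi(v_j)$. The weights $n_j/n_1$ change by $O(1/t)$, which changes $U$ by $o(1)$.

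*The level.* If $\lambda_{t+1}<\lambda_t$, then $t+1$ is a challenger time and $\lambda_{t+1}=\max_jg_j(t+1)$. By (8), $\sum_j(n_j/n_1)v_j\le1$ at time $t+1$. Since $\chi$ is 1-Lipschitz, the change of level raises $U$ by at most

$$1-\frac{\lambda_{t+1}}{\lambda_t}\le\ln\frac{\lambda_t}{\lambda_{t+1}}.$$

Let $\delta_t$ be the summand in (10), and put $\delta_t=0$ at plays of action 1. Let $i_t$ and $X_t$ be the action and feedback at step $t$. Every function of a binary variable is affine, so the three stages give

$$U_{t+1}-U_t\le-\delta_t+\gamma_t(X_t-m_{i_t})+\ln\frac{\lambda_t}{\lambda_{t+1}}+o(1), \tag{12}$$

with $\sup_t|\gamma_t|<\infty$.

For each deterministic value of $t_0$, the coefficients $\gamma_t$ are predictable, if set to zero whenever the construction does not apply. Truncation and the martingale strong law give $\sum_{s<t}\gamma_s(X_s-c_{i_s})=o(t)$ on the event that they are bounded. There are countably many values of $t_0$, so this also holds for the random one. Since $m_{i_t}-c_{i_t}\to0$, the corresponding sum in (12) is $o(t)$.

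Sum (12) over $[s,t)$. At a challenger time $s$, Lemma 2 gives $\ln\lambda_s\le-\ell(s)+o(t)$. Together with the bounds on $\lambda_t$ and $U$, this proves (10). ∎

**Lemma 8.** *Let $p>q$, $B=B_{1/2}=1/(2\ln2)$ and $d_0=d(q,(p+q)/2)$. Suppose $C(a,b)=1$ and $y\ge y'>0$, and write $C=C(y,y')$. Then*

$$\frac{y'}b-C\le\frac{24}5\,aC\cdot B\,\frac{y'}y\,d_0, \tag{13}$$

$$2bC-y'\ge y'\Big(1-\frac{4aC}{5y}\Big). \tag{14}$$

*Proof.* Put $z=\ln(1+y/y')\ge\ln2$, $z+\Delta=\ln(1+a/b)$ and $A=aC/y$. Then $\psi(z)=C/y'$ and $\psi(z+\Delta)=1/b$. The claims become

$$\psi(z+\Delta)-\psi(z)\le\tfrac{24}5ABd_0,\qquad 1-\frac{\psi(z)}{\psi(z+\Delta)}\le\tfrac25A.$$

Both are immediate if $\Delta\le0$, so let $\Delta>0$.

The function $\ln((e^z-1)/z)=\ln\int_0^1e^{sz}ds$ is convex. Its derivative at $\ln2$ is $2-1/\ln2>5/9$. By Lemma 1,

$$A=\frac{e^{z+\Delta}-1}{e^z-1}\cdot\frac{\psi(z)}{\psi(z+\Delta)}\ge\frac{(e^{z+\Delta}-1)/(z+\Delta)}{(e^z-1)/z}\ge e^{5\Delta/9}.$$

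Next, (5) and concavity give

$$2d\big(p,\tfrac{p+q}2\big)=\psi'(\ln2)\le2BF(1).$$

Since $F(1)=d(p,\frac{p+q}2)+d_0$, it follows that $d_0\ge(1-B)F(1)$. Using $e^x\ge ex$,

$$\psi(z+\Delta)-\psi(z)\le2BF(1)\Delta\le\frac{18}{5e(1-B)}\,ABd_0.$$

As $e(1-B)=0.757\ldots>3/4$, this proves the first claim. For the second,

$$1-\frac{\psi(z)}{\psi(z+\Delta)}\le\frac\Delta{\Delta+2/3}\le\frac25\Big(1+\frac{5\Delta}9\Big)\le\frac25A.$$

The middle inequality holds because $\frac59\Delta^2-\frac{61}{54}\Delta+\frac23$ has negative discriminant. ∎

**Theorem 3.** *For every $r$ and every environment with a unique best action, the greedy rule satisfies $\limsup_t t/\ell(t)\le2T^*$ almost surely. Consequently, for every $\varepsilon>0$, as $\Lambda\to\infty$,*

$$\mathbb P\{\tau\le(2+\varepsilon)T^*\Lambda\text{ and the best action is returned}\}\to1.$$

*Proof.* Let $(a,b_2,\dots,b_r)$ attain (2), so that $C_j(a,b_j)=1$ for every $j$.

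*Step 1: excess plays of the challengers.* Apply Lemma 7 with $\theta=1/2$ and $\mu=(m_1+m_j)/2$. Its hypotheses hold because $n_j\le n_1$ and $m_j<m_1$ at late plays of $j$. Put $d_j=d(c_j,(c_1+c_j)/2)$. Since $d(m_j,\mu)\to d_j$, we may replace the summand in (10) by $\delta_s=B(n_j/n_1)d_j$.

For any $y\in[0,\ell(t)]$, the challenger times $s\in[t_0,t)$ with $\ell(s)>y$ form a final segment. By (10), their $\delta_s$ sum to at most $\ell(t)-y+o(t)$. Integrating over $y$ gives

$$\sum_s\ell(s)\delta_s\le\tfrac12\ell(t)^2+o(t^2). \tag{15}$$

At a play of $j$ at time $s<t$, (8) and (13) give

$$\Big(\frac{n_j(s)}{b_j}-\ell(t)\Big)_+\le\frac{24}5\,a\,\ell(s)\delta_s+o(t).$$

At successive plays of $j$, the count $n_j(s)$ runs through consecutive integers. Summing over all these plays and using (15), we obtain at time $t$

$$\sum_j\frac{(n_j-b_j\ell)_+^2}{b_j}\le\frac{24}5\,a\ell^2+o(t^2).$$

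Since $(x-1)_+^2\ge4(x-2)_+$ for all $x$,

$$\sum_j(n_j-2b_j\ell)_+\le\tfrac65\,a\ell+o(t). \tag{16}$$

*Step 2: plays of the leader.* Fix $\gamma>0$. Put $\ell'=(1+\gamma)\ell(t)$ and $G=\{j:C_j(t)\le\ell'\}$. We claim that

$$n_1(t)\le\sum_{j\in G}n_j(t)+o(t). \tag{17}$$

Let $s<t$ be the last play of action 1. By Lemma 6, $s$ is of order $t$. By Lemma 2, any action with $C_j(s)>(1+\gamma/2)\ell(s)$ has exponentially small $g_j/\max_kg_k$ at time $s$. So (9) bounds $n_1(s)$ by the sum of the counts of the remaining challengers, plus $o(1)$.

Each remaining challenger belongs to $G$ for large $t$. If it is not played between $s$ and $t$, its cost changes by $O(1)$. If it is played, then (8) at its last play gives $C_j(t)\le\ell(t)+o(t)$, because $n_1$ has not changed since. This proves (17).

*Step 3: the total.* If $n_1\le\frac45a\ell'$, then (16) already gives $t\le2T^*\ell'+o(t)$.

Suppose instead that $n_1>\frac45a\ell'$. By (8), $n_j-1\le n_1$ for all large $t$. Apply (14) with $(y,y')=(n_1,n_j-1)$ for each $j\in G$, and use $C\le\ell'$. Summing and applying (17),

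$$\sum_{j\in G}(2b_j\ell'-n_j)\ge\Big(1-\frac{4a\ell'}{5n_1}\Big)\sum_{j\in G}n_j-O(1)\ge n_1-\tfrac45a\ell'-o(t).$$

Bound the counts outside $G$ by (16). This yields

$$t\le\Big(\tfrac45a+\tfrac65a+2\sum_jb_j\Big)\ell'+o(t)=2T^*\ell'+o(t).$$

Let $\gamma\downarrow0$ and apply Lemma 3. ∎

**Theorem 4.** *For every $\varepsilon>0$, there are $r$ and an environment $(p,q,\dots,q)$ with $p>q$ in which the greedy rule satisfies $\mathbb P\{\tau\ge(2-\varepsilon)T^*\Lambda\}\to1$.*

*Proof.* Fix $\theta,\gamma\in(0,1)$, and choose $p>q$ with $(1-p)/(1-q)>\theta$. Put $k=r-1$, $D=d(q,p)$ and $n=\min_jn_j$. Then $\ell=C(n_1,n)\le Dn$.

On $[0,n_1]$, the derivative of $C(n_1,\cdot)$ is at least $d_0=d(q,(p+q)/2)$. Hence (8) gives $n_j=n+o(t)$ at plays of $j$, and therefore at all times.

Apply Lemma 7 with $\mu=(\alpha_1+\alpha_j)/(n_1+n_j)$. Its hypotheses hold by the choice of $p$ and $q$. Taking $s=t_0$ and using $d(m_j,\mu)\ge d_0-o(1)$ gives

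$$\frac{B_\theta d_0\,kn^2}{2n_1}\le Dn+o(t).$$

Thus $\liminf n_1/n\ge kB_\theta d_0/(2D)$. For sufficiently large fixed $k$, it follows that eventually

$$d(m_j,\mu)\ge(1-\gamma^2)D,\qquad \ell\ge(1-\gamma^2)Dn.$$

Now let $s$ be the first challenger time with $n(s)\ge(1-\gamma)n(t)$. There are $k\gamma n(t)+o(t)$ challenger times in $[s,t)$. With counts evaluated at $t$, (10) gives

$$k\gamma n\cdot B_\theta\frac{(1-\gamma)n}{n_1}(1-\gamma^2)D\le Dn\big[1-(1-\gamma^2)(1-\gamma)\big]+o(t).$$

The bracket is at most $\gamma(1+\gamma)$. Hence $n_1\ge B_\theta(1-\gamma)^2kn-o(t)$, and

$$t\ge\big(1+B_\theta(1-\gamma)^2\big)\frac{k\ell}D-o(t).$$

For large $k$ we also have $T^*\le(\sqrt k+k)/F(\sqrt k)\le(1+\gamma)k/D$. Since $B_\theta\to1$ as $\theta\to1$, suitable $\theta$, $\gamma$ and $k$ give $\liminf t/\ell(t)>(2-\varepsilon)T^*$. Apply Lemma 3. ∎

## V. Numerical Results

Table II evaluates the formulas above. Its entries are rounded, and no simulation is involved.

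**Table II. Worst-case slowdown at high confidence**

| $r$ | $L$ | PFLA (exact) | Any count-ratio rule (lower bound) | Greedy rule |
|---|---|---|---|---|
| 2 | 1 | 1.06 | 1 (trivial) | 1.06 |
| 10 | 2.04 | 1.88 | 1 (trivial) | at most 2 |
| 100 | 3.62 | 3.86 | 1.15 | at most 2 |
| $10^3$ | 5.42 | 6.39 | 1.64 | at most 2 |
| $10^6$ | 11.47 | 15.10 | 3.04 | at most 2 |

The benchmarks in [1] have two or ten actions. At those sizes, no change of exploration can halve the first-order stopping time of PFLA in any environment. Its worst-case slowdown first exceeds 2 at $r=12$. The lower bound for the whole class grows slowly, and its examples have a best action that is almost always rewarded.

## VI. Conclusion

At high confidence, optimizing the exploration of PFLA can gain a factor approaching $re^{-L}/\ln2$, and no more. No count-ratio rule has a slowdown bounded independently of $r$. The greedy principle from which PFLA was derived does have such a bound, and the best constant is 2.

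These results concern limits in probability for a fixed environment and a common stopping test. They do not bound mean stopping times, and they do not compare schemes at a fixed threshold or at equal true error probability.

## Appendix: A Nearly Best Count-Ratio Rule

This appendix proves the last upper bound in Theorem 2. For $r=2$, PFLA suffices. Let $r\ge3$ and fix $p>q$.

By Lemma 1, $\psi'/\psi$ decreases strictly from $\infty$ to 0 and is at most $1/z$. Hence $V_k$ has a unique minimizer $z_k$, determined by

$$\frac{e^z}{e^z+k-1}=\frac{\psi'(z)}{\psi(z)}.$$

This root is continuous in $(p,q)$. Taking $k=r-1$ from now on, the equation gives

$$\psi'(z_1)=\psi(z_1),\qquad z_1\le1,\qquad z_1<z_k\le L.$$

Exchanging $p$ and $q$ inverts the optimal two-action count ratio, so also $e^{z_1}-1\ge1/(e-1)$.

Put $\Delta=z_k-z_1$ and $Y=\psi(z_k)/\psi(z_1)$. By concavity, $Y=1+\sigma\Delta$ for some $\sigma\in(0,1]$. Define

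$$z^\circ=z_1+\ln Y\in[z_1,z_k],\qquad \rho(p,q)=e^{z^\circ}-1.$$

Set $\rho=1$ when $p\le q$. The bounds above show that $\rho$ is regular.

Concavity gives $\psi(z^\circ)\ge\psi(z_1)(1+\sigma\ln Y)$. Consequently,

$$\max\Big\{\frac{V_1(z^\circ)}{V_1(z_1)},\ \frac{V_k(z^\circ)}{V_k(z_k)}\Big\}\le\frac Y{1+\sigma\ln Y}\le1+\frac\Delta{1/\sigma+\ln Y}.$$

Now $Y\ge\sigma(1+\Delta)$ and $1/\sigma+\ln\sigma\ge1$. The right side is therefore at most $1+\Delta/(1+\ln(1+\Delta))$. This expression increases with $\Delta$, and $\Delta\le L$, so it is at most $1+L/(1+\ln L)$. Lemma 5 completes the proof. ∎
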